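# Fundamental domain projections are exponentially more efficient than equivariant layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the main ways of building an exactly group invariant model and prove an exponential gap between them. For an explicit family of groups $G\le S_n$, we give a $G$-invariant classification task which becomes linearly separable after a combinatorial projection onto a fundamental domain. On this task, every equivariant network of bounded order and subexponential width has accuracy exactly $1/2$. This holds for any depth, any number of channels and any hidden representations, and it covers pointwise, tensor product, attention and determinant layers.

The same bound holds for tanh, sigmoid and SiLU networks with unconstrained weights, whenever their output is exactly invariant. For the same groups, the Dirichlet projection is NP-hard for every template, and discrete gradient descent needs exponentially many generators to compute it.

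## 1. Introduction

Let a group $G\le S_n$ permute the coordinates of $\mathbb R^n$. Suppose we wish to learn a function $\alpha$ with
$$\alpha(g\cdot x)=\alpha(x)\quad\text{for all }x\in\mathbb R^n,\ g\in G,\tag{1}$$
using a model $\beta$ which satisfies (1) exactly. Aslan, Platt and Sheard (2022) describe three intrinsic ways to do this. One can compose equivariant layers, compute polynomial invariants, or first project $x$ onto a fundamental domain for $G$. They observe that all three amount to learning a function on $\mathbb R^n/G$.

Their combinatorial projection $\pi_\uparrow$ runs in polynomial time for every permutation group. It is invariant, and separates orbits, on inputs with distinct entries. We ask whether the other approaches can always match this.

### 1.1 Previous work

Without a limit on size, polynomial invariants (Yarotsky, 2022) and equivariant networks (Maron et al., 2019; Ravanbakhsh, 2020) are universal. For familiar actions, such as those on weighted graphs, a few cheap invariants already separate almost all orbits (Blum-Smith et al., 2024).

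The closest lower bound is due to Maron et al. (2019): networks on tensor powers of $\mathbb R^n$ need tensor order $\Omega(n)$ to distinguish $A_n$ from $S_n$. A second source of lower bounds is the construction of Cai, Fürer and Immerman (1992), which underlies results on symmetric circuits (Dawar and Wilsenach, 2020) and linear algebraic logics (Dawar et al., 2023). For separating generic inputs, both obstructions disappear once the architecture allows determinants and arbitrary representations (see Section 3.1). Other exponential bounds concern one fixed polynomial (Landsberg and Ressayre, 2017) or one fixed architecture (Zweig and Bruna, 2022). We know of no earlier example which resists all the standard layers together.

A separate line of work asks when the function computed by a network determines its weights (Sussmann, 1992; Fefferman, 1994; Vlačić and Bölcskei, 2021). When it does, symmetry of the function forces symmetry of the layers (Shahverdi et al., 2026). We use this principle to reach unconstrained networks.

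### 1.2 Our contribution

The *width* of an equivariant network will mean the largest dimension of an irreducible representation occurring in it. Its *order*, defined in Section 2.1, is a small constant for all the usual layers.

**Theorem 1.1.** *There is a constant $c>0$ such that, for infinitely many $n$, there are an explicit group $G\le S_n$ with orbits of size $8$ and an involution $z\in S_n\setminus G$ with the following properties.*

1. *The linear classifier $\alpha(x)=\operatorname{sign}\big(\pi_\uparrow(x)_1-\pi_\uparrow(x)_2\big)$ satisfies (1) and $\alpha(z\cdot x)=-\alpha(x)$ whenever $x$ has distinct entries.*
2. *Every equivariant network $\beta$ of order $d$ and width at most $e^{cn/d}$ satisfies $\beta(z\cdot x)=\beta(x)$ for all $x$.*
3. *The same identity holds for every $G$-invariant function computed by a tanh, sigmoid or SiLU network with at most $e^{cn}$ neurons, whatever its architecture and weights.*
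4. *The Dirichlet projection for $G$ is NP-hard for every choice of template. Any generating set with which discrete gradient descent always finds it has at least $e^{cn}$ elements.*

If $x$ has independent uniform or Gaussian entries, every classifier based on a model in (2) or (3) therefore has accuracy exactly $1/2$. These two bounds need no complexity assumption. They also rule out separating generic orbits by small *equivariant* arithmetic circuits. We do not settle that question for arbitrary arithmetic circuits.

Section 2 gives the construction and the general statements, including an upper bound matching (2). Section 3 specialises them to obtain Theorem 1.1, and Section 4 interprets them in terms of quotient spaces. The longer proofs are in the appendices.

## 2. Mathematical approach

Representations carried by a network are real, orthogonal and finite dimensional. The *constituents* of such a representation $W$ are the irreducible summands of $W\otimes\mathbb C$.

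### 2.1 Equivariant layers

General-purpose equivariant architectures, such as that of Finzi et al. (2021), obtain their information about $G$ by solving for invariant tensors. We allow a layer to use all such tensors of low order, together with all invariant volume forms, in any way at all. The definition is a linear version of the closure of Wielandt (1969).

**Definition 2.1.** Let $d\ge2$. The *$d$-closure* of $G$ on a representation $W$ consists of the maps $\theta\in O(W)$ such that:

- (a) for every $j\le d$, the map $\theta^{\otimes j}$ fixes each $G$-invariant tensor in $W^{\otimes j}$;
- (b) $\det(\theta|_U)=1$ for each subrepresentation $U\subset W\otimes\mathbb C$ on which all elements of $G$ have determinant $1$.

By (a), $\theta$ commutes with all equivariant linear maps. So it preserves each subrepresentation, and (b) makes sense.

**Definition 2.2.** A *layer of order $d$* is a map $F\colon W\to W'$ with $F(\theta y)=\theta F(y)$ for every $\theta$ in the $d$-closure of $G$ on $W\oplus W'$. An *equivariant network* of order $d$ is a composition of such layers
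$$\mathbb R^n=W_0\to W_1\to\dots\to W_L,$$
where $G$ acts trivially on $W_L$. Its *width* is the largest dimension of a constituent of any $W_i$.

Layers need not be continuous or computable. Depth and multiplicities are unrestricted, so skip connections and extra channels are free.

**Example 2.3.** The following are layers.

- Equivariant affine maps have order $2$. Equivariant polynomial maps of degree $d-1$ have order $d$, so Clebsch–Gordan products have order $3$.
- Norm nonlinearities, and gating by invariant scalars, have order $2$.
- Suppose $G$ permutes an index set $I$. An orthogonal map fixing $\sum_{i\in I}e_i^{\otimes3}$ is a permutation of $I$. Hence every $\operatorname{Sym}(I)$-equivariant map $(\mathbb R^a)^I\to(\mathbb R^b)^I$ has order $3$. This includes pointwise activations, pooling, normalisation and self-attention.
- The determinant on $\operatorname{Hom}(U,U')$ and the Pfaffian on $\Lambda^2U$ have order $3$ by (b), provided $U$ and $U'$ are carried along as unused summands.

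### 2.2 Groups from graphs

Let $\Gamma$ be a connected graph with vertex set $V$, in which every vertex has degree $1$ or $3$. Write $k=|V|$, and let $\tau$ be the treewidth of $\Gamma$.

Let $Q=\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf{ij}\}$ be the quaternion group. We index the $n=8k$ coordinates by $V\times Q$, and call $\{v\}\times Q$ the *cell* of $v$. The group $Q^V$ acts by left multiplication within each cell. Let $z_v$ denote the element equal to $-1$ at $v$ and to $1$ elsewhere.

**Definition 2.4.** Let $s_v\in Q^V$ equal $\mathbf i$ at $v$, equal $\mathbf j$ at each neighbour of $v$, and equal $1$ elsewhere. Put $G_\Gamma=\langle s_v\mid v\in V\rangle$. Fix a vertex $o$ and put $z=z_o$.

This group is a lift to permutations of the stabiliser of a quantum graph state (Hein et al., 2004).

**Lemma 2.5.** *Let $H$ consist of the elements $(\pm\mathbf i^{a_v}\mathbf j^{b_v})_{v}$, with arbitrary signs, for which $b_v\equiv\sum_{u\sim v}a_u\pmod 2$ at every $v$. Let $Z_0$ consist of the products of an even number of the $z_v$. Then $Z_0\le G_\Gamma$, $G_\Gamma/Z_0\cong\mathbb F_2^V$, and $H=G_\Gamma\times\langle z\rangle$.*

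*Proof.* The commutator $[s_u,s_v]$ is $z_uz_v$ if $u\sim v$, and is trivial otherwise. Since $\Gamma$ is connected, these commutators generate $Z_0$. Since degrees are odd, $s_v^2=z_v\prod_{u\sim v}z_u$ lies in $Z_0$.

So $G_\Gamma/Z_0$ is generated by $k$ commuting involutions. The exponents $a_v$ show that these remain independent when all signs are ignored. Thus $|G_\Gamma|=2^{2k-1}$ and $z\notin G_\Gamma$. Finally, $z$ is central and $|H|=2^{2k}$. ∎

### 2.3 Combinatorial projections

We recall Theorem 2.7 of Aslan et al. (2022). Choose a base for $G$, meaning a sequence of indices with trivial pointwise stabiliser. Treat the base points in turn. For each one, use the stabiliser of the earlier base points to move onto it the smallest entry in its orbit under that stabiliser. The result is $\pi_\uparrow(x)=\phi_\uparrow(x)\cdot x$ with $\phi_\uparrow(x)\in G$, and it is invariant on inputs with distinct entries.

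**Proposition 2.6.** *The points $(v,1)$ with $v\ne o$ form a base for $G_\Gamma$. With this base, the function*
$$\alpha(x)=\operatorname{sign}\big(\pi_\uparrow(x)_{(o,1)}-\pi_\uparrow(x)_{(o,-1)}\big)$$
*satisfies $\alpha(z\cdot x)=-\alpha(x)$ whenever $x$ has distinct entries.*

*Proof.* Suppose $g\in G_\Gamma$ is trivial outside the cell of $o$. Then $a_v=0$ for $v\neq o$, and the condition at a neighbour of $o$ gives $a_o=0$. So $g\in Z_0$, and hence $g=1$.

With this base, $\phi_\uparrow$ never reads the cell of $o$. Therefore $\phi_\uparrow(z\cdot x)=\phi_\uparrow(x)$, and $\pi_\uparrow(z\cdot x)=z\cdot\pi_\uparrow(x)$. The map $z$ exchanges the two entries used by $\alpha$. ∎

The advantage of $\pi_\uparrow$ does not come from its discontinuity, or from its failure of invariance at ties. Both can be removed for every group, as shown in Appendix D.

**Proposition 2.7.** *For every $G\le S_n$ and $\delta>0$, there is a ReLU network of size $n^{O(1)}$ which is $G$-invariant on all of $\mathbb R^n$, and which equals $\pi_\uparrow$ at each $x\in[0,1]^n$ whose entries differ pairwise by at least $\delta$.*

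### 2.4 The width of invariant networks

Our main result determines the necessary width up to a constant in the exponent, for each fixed order $d\geq4$. It is proved in Appendix A.

**Theorem 2.8.** *Let $G=G_\Gamma$.*

1. *If an equivariant network $\beta$ has order $d$ and width $w\le2^{\tau/(6d)}$, then $\beta(z\cdot x)=\beta(x)$ for all $x\in\mathbb R^n$.*
2. *Every $G$-invariant function agrees almost everywhere with an equivariant network of order $4$ and width at most $8^{\tau+1}$.*

One might hope to avoid this bound by letting the hidden layers break the symmetry. For several common smooth activations this does not help.

By an *unconstrained network* we mean a finite sequence of neurons. Each applies a fixed activation function to an arbitrary affine combination of the inputs and of all earlier neurons. The output is one more such affine combination.

**Theorem 2.9.** *Suppose an unconstrained network with $N\geq1$ neurons, and with activation $\tanh u$, $1/(1+e^{-u})$ or $u/(1+e^{-u})$, computes a $G_\Gamma$-invariant function $\beta$. If $2N\le2^{\tau/18}$, then $\beta(z\cdot x)=\beta(x)$ for all $x$.*

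The proof is in Appendix B. By Proposition 2.7 the statement fails for ReLU. So the cost of exact invariance can depend exponentially on the activation function.

### 2.5 Dirichlet projections

The second projection of Aslan et al. (2022) starts from a *template* $r\in\mathbb R^n$ with trivial stabiliser. It sends $x$ to a point of $G\cdot x$ maximising $\langle\,\cdot\,,r\rangle$. (They minimise, which amounts to replacing $r$ by $-r$.)

They approximate this projection by *discrete gradient descent*. This fixes a generating set $T$ and moves from $x$ to some $t\cdot x$, with $t\in T$, for as long as the objective improves. Call $T$ *exact* if, on every input, this process can only stop at a global optimum.

The user chooses the template, so a meaningful lower bound has to hold for all templates. Let $\Lambda$ range over a family of cubic expander graphs, and let $m$ be its number of vertices. Form $\Gamma(\Lambda)$ by subdividing each edge once and attaching a leaf to each new vertex. This graph has $4m$ vertices, all of degree $1$ or $3$.

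**Theorem 2.10.** *Let $G=G_{\Gamma(\Lambda)}$, with $m$ large, and let $r$ be any template.*

1. *Every exact generating set has at least $2^{m/20-2}$ elements. The Dirichlet fundamental domain has at least this many facets.*
2. *If $r$ is rational, then Max-Cut on graphs with $\Omega(m^{1/3})$ vertices reduces to one evaluation of the Dirichlet projection. The reduction takes time polynomial in $m$ and the bit length of $r$.*

The proof is in Appendix C. It follows that, unless $\mathrm{NP}\subset\mathrm{P/poly}$, no sequence of templates of polynomial bit length gives a polynomial-time projection. This is analogous to the hardness of decoding a fixed linear code (Bruck and Naor, 1990).

## 3. Examples and results

### 3.1 Two classical examples

For $G=A_n$, the Vandermonde determinant and the power sums separate orbits. So one determinant layer removes the obstruction of Maron et al. (2019).

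The symmetry in the Cai–Fürer–Immerman construction is a binary linear code, acting by swapping pairs of coordinates. The difference within each pair spans a one-dimensional representation. Generic orbits are separated by the pair sums, the squared differences, and one product of differences for each vector in a basis of the dual code. This needs only width $1$.

For $G_\Gamma$ the hidden quantity is again a parity. However, a feature which carries the parity of only some of the cells must lie in a representation of large dimension (Lemma A.1). So the parity cannot be accumulated one cell at a time.

### 3.2 Expander graphs

*Proof of Theorem 1.1.* Take $\Gamma=\Gamma(\Lambda)$, so that $n=32m$. Expanders have linear treewidth and $\Lambda$ is a minor of $\Gamma$, so $\tau=\Omega(n)$. Number the coordinates so that $(o,1)$ and $(o,-1)$ come first. The four parts now follow from Proposition 2.6 and Theorems 2.8, 2.9 and 2.10. ∎

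| Exactly invariant model | Size needed to beat accuracy $1/2$ |
|---|---|
| Equivariant layers of bounded order | $e^{\Omega(n)}$ |
| Unconstrained tanh, sigmoid or SiLU network | $e^{\Omega(n)}$ |
| Sum of monomials, forest or Gaussian kernel machine | $e^{\Omega(n)}$ |
| Projection of Proposition 2.7 with a linear classifier | $n^{O(1)}$ |

*Table 1. Cost of predicting $\alpha$ on uniform inputs from $[0,1]^n$. The last model has accuracy at least $1-n^2\delta$. The third row follows from Proposition 4.1.*

## 4. Comparing intrinsic approaches through quotient spaces

### 4.1 Equivariant layers

Every exactly invariant model defines a function on $\mathbb R^n/G$. For $G=G_\Gamma$ there is a further map $\mathbb R^n/G\to\mathbb R^n/H$, which is generically two-to-one. Theorem 2.8 says that narrow equivariant networks factor through it. They identify two distinct orbits at almost every input, which no amount of training can repair. A fundamental domain keeps the two sheets apart.

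### 4.2 Polynomial invariants

An arithmetic circuit made of equivariant affine and bilinear maps, determinants and Pfaffians is a network of order $3$. At width at most $2^{\tau/18}$ its invariant outputs are $H$-invariant. Hence they cannot generate the field of rational invariants of $G$.

For sums of products we need no assumption of equivariance. Given $S\subset V$, let $x_S$ be the part of $x$ in the cells of $S$. Let $\partial S$ be the set of endpoints of the edges between $S$ and $V\setminus S$.

**Proposition 4.1.** *Suppose $\beta(x)=\sum_{j=1}^Nf_j(x_S)f'_j(x_{V\setminus S})$ is $G_\Gamma$-invariant but not $z$-invariant. Then $N\ge2^{|\partial S|/6-1}$.*

The proof is in Appendix D. Two-colouring a spanning tree gives a set with $\partial S=V$. So an invariant model which detects $z$ needs at least $2^{n/48-1}$ terms, if the terms are monomials, leaves of axis-aligned decision trees, or Gaussian kernel functions.

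## 5. Conclusion

The intrinsic approaches to invariant learning describe the same quotient space, but their costs can differ exponentially. On the groups $G_\Gamma$, the combinatorial projection and a linear classifier solve a task which no narrow equivariant network can solve better than chance. Optimising against a template does not give an efficient substitute for this projection.

Our lower bounds concern exact invariance, and do not restrict approximately invariant models. The groups were built for the purpose, so the results limit methods intended for all permutation groups, rather than methods for one familiar action. It remains open whether the invariant field of every permutation group has generators with unrestricted arithmetic circuits of polynomial size.

## References

Alon, N., Seymour, P. and Thomas, R. A separator theorem for graphs with an excluded minor and its applications. *STOC*, 1990.

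Aslan, B., Platt, D. and Sheard, D. Group invariant machine learning by fundamental domain projections. arXiv:2202.02164, 2022.

Ax, J. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

Bienstock, D. On embedding graphs in trees. *J. Combin. Theory B* 49, 1990.

Blum-Smith, B., Huang, N., Cuturi, M. and Villar, S. A Galois theorem for machine learning. arXiv:2405.08097, 2024.

Bruck, J. and Naor, M. The hardness of decoding linear codes with preprocessing. *IEEE Trans. Inform. Theory* 36, 1990.

Cai, J.-Y., Fürer, M. and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

Dawar, A., Grädel, E. and Lichter, M. Limitations of the invertible-map equivalences. *J. Logic Comput.* 33, 2023.

Dawar, A. and Wilsenach, G. Symmetric arithmetic circuits. *ICALP*, 2020.

Fefferman, C. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10, 1994.

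Finzi, M., Welling, M. and Wilson, A. G. A practical method for constructing equivariant multilayer perceptrons for arbitrary matrix groups. *ICML*, 2021.

Hein, M., Eisert, J. and Briegel, H. J. Multiparty entanglement in graph states. *Phys. Rev. A* 69, 2004.

Landsberg, J. M. and Ressayre, N. Permanent v. determinant: an exponential lower bound assuming symmetry and a potential path towards Valiant's conjecture. *Differential Geom. Appl.* 55, 2017.

Markov, I. L. and Shi, Y. Simulating quantum computation by contracting tensor networks. *SIAM J. Comput.* 38, 2008.

Maron, H., Fetaya, E., Segol, N. and Lipman, Y. On the universality of invariant networks. *ICML*, 2019.

Ravanbakhsh, S. Universal equivariant multilayer perceptrons. *ICML*, 2020.

Seymour, P. and Thomas, R. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B* 58, 1993.

Shahverdi, V., Marchetti, G. L., Bökman, G. and Kohn, K. Identifiable equivariant networks are layerwise equivariant. Preprint, 2026.

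Sussmann, H. J. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.

Vlačić, V. and Bölcskei, H. Affine symmetries and neural network identifiability. *Adv. Math.* 376, 2021.

Wielandt, H. *Permutation groups through invariant relations and invariant functions*. Ohio State University, 1969.

Yarotsky, D. Universal approximations of invariant maps by neural networks. *Constr. Approx.* 55, 2022.

Zweig, A. and Bruna, J. Exponential separations in symmetric neural networks. *NeurIPS*, 2022.

## A. Proof of Theorem 2.8

Although $z$ is not in $G=G_\Gamma$, we will make it act on every representation with small constituents. Section A.1 attaches a cut of $\Gamma$ to each irreducible representation. Section A.2 chooses one side of each small cut consistently. Section A.3 uses these choices to define the action of $z$, and shows that every layer respects it. Section A.4 proves the upper bound.

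### A.1 Representations and cuts

The central subgroup $Z_0$ acts by scalars on any irreducible complex representation $U$ of $G$. Its characters are
$$\lambda_S\Big(\prod_{v\in R}z_v\Big)=(-1)^{|R\cap S|},\qquad S\subset V,$$
and $\lambda_S$ determines $S$ up to complementation. If $Z_0$ acts on $U$ by $\lambda_S$, we call $\{S,V\setminus S\}$ the *cut* of $U$.

**Lemma A.1.** *Let $U$ be irreducible with cut $\{S,V\setminus S\}$, and let $e(S)$ be the number of edges crossing the cut. Then $\dim U$ is a power of $2$, and*
$$2^{|\partial S|/6}\le\dim U\le2^{e(S)}.$$

*Proof.* Let $M$ be the adjacency matrix, over $\mathbb F_2$, of the crossing edges. The commutators computed in Lemma 2.5 give $\lambda_S([s_u,s_v])=(-1)^{M_{uv}}$. So two elements with images $a,a'\in G/Z_0=\mathbb F_2^V$ commute on $U$ up to the sign $(-1)^{a^TMa'}$.

If $Ma=0$, the first element acts as a scalar by Schur's lemma. Otherwise it anticommutes with some element, and so has trace zero. The character of $U$ has norm $1$, which gives
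$$(\dim U)^2=2^{\operatorname{rank}M}.$$

The matrix $M$ has $2e(S)$ nonzero entries, so its rank is at most $2e(S)$. It has $|\partial S|$ nonzero columns, each of which meets the support of some row in a basis of rows. Each row has at most three nonzero entries, so $|\partial S|\le3\operatorname{rank}M$. ∎

### A.2 Choosing a side of each cut

We use the following theorem of Seymour and Thomas (1993). If $\Gamma$ has treewidth $\tau$, then one can choose a component $C(X)$ of $\Gamma-X$ for each $X\subset V$ with $|X|\le\tau$, in such a way that
$$X\subset Y\implies C(Y)\subset C(X).$$
As in the Cai–Fürer–Immerman argument, this component marks the part of the graph which a small computation cannot reach.

Assume $6d\log_2w\le\tau$. Let $U$ be irreducible of dimension at most $w$, with cut $\{S,V\setminus S\}$. By Lemma A.1,
$$|\partial S|\le6\log_2w\le\tau/d.$$
The connected set $C(\partial S)$ lies on one side of the cut. Define $S(U)$ to be the *other* side, and put
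$$\varepsilon(U)=\begin{cases}-1&\text{if }o\in S(U),\\ +1&\text{otherwise.}\end{cases}$$

**Lemma A.2.** *Let $U_1,\dots,U_j$ be irreducible of dimension at most $w$, where $j\le d$. If $U_1\otimes\dots\otimes U_j$ contains a nonzero invariant vector, then $\varepsilon(U_1)\cdots\varepsilon(U_j)=1$.*

*Proof.* The group $Z_0$ acts on the tensor product by $\lambda_D$, where $D$ is the symmetric difference of the sets $S(U_i)$. An invariant vector forces $D=\emptyset$ or $D=V$.

The set $X=\bigcup_i\partial S(U_i)$ has at most $\tau$ elements. The nonempty set $C(X)$ lies in every $C(\partial S(U_i))$, so it avoids every $S(U_i)$. Hence $D\ne V$, and so $D=\emptyset$. In particular, $o$ lies in an even number of the sets $S(U_i)$. ∎

### A.3 The additional symmetry

Let $W$ be a real representation whose constituents have dimension at most $w$. Define $\theta_W$ to be multiplication by $\varepsilon(U)$ on the $U$-isotypic part of $W\otimes\mathbb C$.

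Complex conjugate representations have the same cut, so $\theta_W$ is a real orthogonal map. The definition also gives $\theta_{W\oplus W'}=\theta_W\oplus\theta_{W'}$.

**Lemma A.3.** *The map $\theta_W$ lies in the $d$-closure of $G$ on $W$. On the input space $\mathbb R^n$ it equals $z$.*

*Proof.* For (a), decompose $(W\otimes\mathbb C)^{\otimes j}$ into tensor products of constituents. The components of an invariant tensor are invariant, so $\theta_W^{\otimes j}$ fixes them by Lemma A.2.

For (b), suppose $\varepsilon(U)=-1$. Then $S(U)$ contains $o$ and is not all of $V$. As $\Gamma$ is connected, $\partial S(U)$ is nonempty, so $\dim U$ is even by Lemma A.1. Thus $\theta_W$ has determinant $1$ on every subrepresentation.

Finally, split the coordinates of the cell of $v$ into the two eigenspaces of $z_v$. Constituents of the $+1$ eigenspace have the trivial cut, so $S(U)=\emptyset$. Those of the $-1$ eigenspace have cut $\{\{v\},V\setminus\{v\}\}$. Since $v\in\partial\{v\}$, they have $S(U)=\{v\}$. So $\theta_{\mathbb R^n}$ is $-1$ on the $-1$ eigenspace of $z_o$, and is the identity on its orthogonal complement. That is, $\theta_{\mathbb R^n}=z$. ∎

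*Proof of Theorem 2.8(1).* By Lemma A.3, each layer $F\colon W_i\to W_{i+1}$ satisfies $F\circ\theta_{W_i}=\theta_{W_{i+1}}\circ F$. On the input we have $\theta_{W_0}=z$. On the output, where $G$ acts trivially, $\theta_{W_L}$ is the identity. Composing the layers gives $\beta\circ z=\beta$. ∎

### A.4 The upper bound

We evaluate a graph state by contraction along a tree, in the manner of Markov and Shi (2008). Define a quaternion for each cell by
$$\rho_v(x)=\sum_{q\in Q}x_{(v,q)}\,q\ \in\ \mathbb H\cong\mathbb C^2.\tag{2}$$
Then $\rho_v(g\cdot x)=g_v\,\rho_v(x)$ for $g\in Q^V$.

*Proof of Theorem 2.8(2).* Consider the action of $G$ on $\bigotimes_{v\in V}\mathbb C^2$. The subgroup $Z_0$ acts trivially. Every other element has a component different from $\pm1$, and so has trace zero. The invariant vectors therefore form a space of dimension $2^k/|G:Z_0|=1$. Let $\Psi$ span it, and put
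$$p(x)=\operatorname{Re}\Big\langle\Psi,\bigotimes_v\rho_v(x)\Big\rangle.$$
This is a nonzero $G$-invariant polynomial, and $p(z\cdot x)=-p(x)$.

For $S\subset V$, let $U_S$ be the smallest subspace of $\bigotimes_{v\in S}\mathbb C^2$ with $\Psi\in U_S\otimes\bigotimes_{v\notin S}\mathbb C^2$. It is a subrepresentation, and $\Psi$ identifies $U_{V\setminus S}$ with its dual. The uniqueness of $\Psi$ gives $\dim\operatorname{End}_G(U_S)=1$. So $U_S$ is irreducible with cut $\{S,V\setminus S\}$, and $\dim U_S\le2^{e(S)}$.

Bienstock (1990) showed that a graph of maximum degree $\Delta$ has carving width at most $\Delta(\tau+1)$. This gives a rooted binary tree with leaf set $V$, in which the set $S$ of leaves below any node satisfies $e(S)\le3(\tau+1)$.

At each node we compute the orthogonal projection of $\bigotimes_{v\in S}\rho_v(x)$ onto $U_S$. For disjoint sets we have $U_{S\cup S'}\subset U_S\otimes U_{S'}$. So this projection is an equivariant bilinear function of the projections at the two children. Hence $p$ is computed with order $3$ and width at most $8^{\tau+1}$. We carry $x$ along unchanged.

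Next we check that the $4$-closure of $G$ on $\mathbb R^n$ lies in $H$. An element of this closure is a permutation which agrees with some element of $G$ on any four points. Pairs of points show that it is a left multiplication on each cell. Taking one point from the cell of $v$ and one from each neighbouring cell gives the condition defining $H$ at $v$.

Now let $f$ be $G$-invariant, and put $f_\pm=(f\pm f\circ z)/2$. Let $h=f_-/p$ where $p\ne0$, and $h=0$ elsewhere. Both $f_+$ and $h$ are $H$-invariant. So the map $(x,y)\mapsto f_+(x)+y\,h(x)$, with $y$ an invariant scalar, is a layer of order $4$. At $y=p(x)$ it equals $f(x)$ outside the zero set of $p$. ∎

## B. Proof of Theorem 2.9

We show that distinct neurons are linearly independent, and deduce that $G$ permutes the neurons of an invariant network. For layered tanh networks, independence results of this kind are due to Fefferman (1994) and Vlačić and Bölcskei (2021). We give a proof which also covers SiLU and arbitrary connections.

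Since $1/(1+e^{-u})=\tfrac12+\tfrac12\tanh(u/2)$, we may assume that the activation is $\psi(u)=\tanh u$ or $\psi(u)=u\tanh u$. In both cases $\psi(-u)=\eta\,\psi(u)$ for a fixed sign $\eta$.

Let $A_{-1}$ be the real constants, let $A_0$ be the affine functions on $\mathbb R^n$, and put
$$A_{l+1}=A_l+\operatorname{span}_{\mathbb R}\{\psi(u)\mid u\in A_l\}.$$
Let $F_l$ be the field generated over $\mathbb C$ by $x_1,\dots,x_n$ and the functions $e^u$ with $u\in A_{l-1}$. We form it inside the fraction field of the complex-valued analytic functions on $\mathbb R^n$. By induction, $A_l\subset F_l$.

### B.1 Independence of neurons

We use the theorem of Ax (1971). If analytic functions $y_1,\dots,y_M$ are $\mathbb Q$-linearly independent modulo constants, then the field $\mathbb C(y,e^y)$ generated by them and their exponentials has transcendence degree at least $M+\operatorname{rank}(\partial y_i/\partial x_j)$.

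**Lemma B.1.** *If $b_1,\dots,b_s\in A_l$ are $\mathbb Q$-linearly independent modulo $A_{l-1}$, then $e^{b_1},\dots,e^{b_s}$ are algebraically independent over $F_l$.*

*Proof.* Suppose there is a relation. Its coefficients and the $b_i$ involve only finitely many exponentials, and so do the exponents of these. Hence there is a finite set $Y\subset A_{l-1}$ such that $E=\mathbb C(x,e^Y)$ contains $Y$, the $b_i$ and the coefficients.

Work modulo constants. Choose a $\mathbb Q$-basis from $Y$, append the $b_i$, and then append coordinates until every $x_j$ lies in the span. Call the resulting independent list $y_1,\dots,y_M$. Its Jacobian has rank $n$.

The field $\mathbb C(y,e^y)$ lies in the algebraic closure of $\mathbb C(x,e^y)$. By Ax's theorem, the $n+M$ functions $x_j$ and $e^{y_i}$ are therefore algebraically independent. Since $E$ is algebraic over the field generated by $x$ and the exponentials of the basis chosen from $Y$, the $e^{b_i}$ are independent over $E$. This is a contradiction. ∎

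**Lemma B.2.** *Choose one function from each pair $\pm u$ of nonconstant elements of $\bigcup_lA_l$. The resulting functions $\psi(u)$, together with $1,x_1,\dots,x_n$, are linearly independent.*

*Proof.* Considering the highest level in a relation, it suffices to rule out
$$\sum_jc_j\psi(u_j)\in F_l,\tag{3}$$
where the $c_j$ are nonzero and the $u_j\in A_l\setminus A_{l-1}$ are distinct up to sign.

Choose a $\mathbb Z$-basis $b_1,\dots,b_s$ for the group generated by the $u_j$ modulo $A_{l-1}$. Write $u_j=\langle\mu_j,b\rangle+v_j$, with $0\neq\mu_j\in\mathbb Z^s$ and $v_j\in A_{l-1}$. By Lemma B.1, the functions $t_i=e^{2b_i}$ are independent indeterminates over $F_l$. So (3) is an identity of rational functions in $t$, with coefficients in $F_l$.

Evaluate these coefficients at a generic real point $x$. Then substitute $t_i=e^{2\xi_i\zeta}$, where $\xi\in\mathbb R^s$ is generic and $\zeta$ is a variable. We find that
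$$\sum_jc_j'\tanh\big(\langle\mu_j,\xi\rangle\zeta+v_j(x)\big)$$
is constant in $\zeta$. Here $c_j'$ is $c_j$ or $c_ju_j(x)$, and is nonzero. The arguments are nonconstant real affine functions of $\zeta$, distinct up to sign.

Normalise their slopes to be positive, and take an argument $a\zeta+b$ of largest slope. Its term has a pole at $(i\pi/2-b)/a$. No other term has a pole there, which is a contradiction. ∎

### B.2 Completing the proof

Expand $\beta$ in the basis of Lemma B.2. Whenever $\psi(u)$ occurs, put both $u$ and $-u$ into a set $P$, and expand $u$ in the same way. Continue until no new functions appear.

The given network supplies one such system of expansions. By uniqueness, every element of $P$ is, up to sign, the input of one of its neurons. So $|P|\le2N$.

The group $G$ acts on functions by precomposition. This action preserves each $A_l$ and commutes with $\psi$. Since $\beta$ is invariant and $P$ is determined by $\beta$, the group permutes $P$. It also preserves each level $P_l=P\cap(A_l\setminus A_{l-1})$.

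Each $f\in P\cup\{\beta\}$ has a unique expression
$$f=(\text{affine function})+\sum_{u\in P}c_u\psi(u),\qquad c_{-u}=\eta\,c_u.$$
If $f\in P_l$, only lower levels occur in it. By uniqueness, these coefficients define equivariant affine maps.

Thus $\beta$ is computed by equivariant affine maps and pointwise activations on the permutation representations $\mathbb R^{P_l}$, carrying the input and earlier levels along. This network has order $3$. Its width is at most $2N$, because the constituents of $\mathbb R^n$ have dimension at most $2$. Theorem 2.8(1) now applies. ∎

## C. Proof of Theorem 2.10

Because nonzero quaternions are invertible, all templates lead to the same optimisation problem. We establish this first, and then deduce both parts.

### C.1 Removing the template

In the notation of (2), $\rho_v(r)=0$ holds exactly when $z_v$ fixes $r$. This can happen for at most one vertex, since $z_uz_v\in G$ and $r$ has trivial stabiliser. Call that vertex $v_*$, choosing it arbitrarily if there is none.

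**Lemma C.1.** *Given functions $f_v\colon\{0,1\}^2\to\mathbb R_{\ge0}$ for $v\ne v_*$, there is an input $x$ such that, for all $g=(\epsilon_v\mathbf i^{a_v}\mathbf j^{b_v})_v\in G$,*
$$\langle g^{-1}\cdot x,r\rangle=\sum_{v\ne v_*}\epsilon_vf_v(a_v,b_v).$$
*For rational data, $x$ is computable in polynomial time.*

*Proof.* Put $y_v=\sum_{a,b}f_v(a,b)\mathbf i^a\mathbf j^b$. Define $x_{(v,q)}=\operatorname{Re}\big(\overline{y_v}\,q\,\rho_v(r)^{-1}\big)$ for $v\ne v_*$, and let $x$ vanish on the cell of $v_*$. The cell of $v$ then contributes
$$\sum_qx_{(v,g_vq)}\,r_{(v,q)}=\operatorname{Re}(\overline{y_v}\,g_v)=\epsilon_vf_v(a_v,b_v).\qquad∎$$

By Lemma 2.5, the vector $a\in\mathbb F_2^V$ and the signs away from $v_*$ can be chosen freely. So at an optimum the signs may all be taken positive.

For an edge $uv$ of $\Lambda$, let $y$ be its subdividing vertex and $\ell$ the attached leaf. Then $b_y=a_u+a_v+a_\ell$. We can use $f_\ell$ to reward $a_\ell=0$, and then use $f_y$ to reward either $a_u=a_v$ or $a_u\ne a_v$. This is possible for all edges of $\Lambda$ except at most one, whose vertex $y$ or $\ell$ is $v_*$. We call the others *usable*.

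### C.2 Generating sets

Choose a maximal set of vertices of $\Lambda$ at pairwise distance at least $3$. It has at least $m/10$ elements, and their stars are disjoint. Extend these stars to a spanning tree. The tree has at least $m/10$ vertices of degree $3$, and hence at least $m/10$ leaves.

Delete the unusable edge, if it is present. One remaining subtree contains at least $m/20$ of these leaves. Fix a vertex $p\ne v_*$ in it. Removing any set of these leaves other than $p$ and $v_*$ gives at least $2^{m/20-2}$ subtrees, with distinct vertex sets.

Let $R$ be the vertex set of one such subtree. If $v_*$ is a vertex of $\Lambda$, then no edge was deleted, so $v_*\in R$. Apply Lemma C.1 with the following rewards:

- $2$ for each of the conditions $a_\ell=0$ and $b_y=0$, on every edge of the subtree;
- $2$ for $a_v=0$, at every vertex $v$ of $\Lambda$ outside $R$;
- $1$ for $a_p=1$.

The identity collects every reward except the last. Any element which does better must collect them all. Such elements exist, and each has $a=\mathbf 1_R$ on the vertices of $\Lambda$.

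An exact generating set must contain the inverse of one of them. Different sets $R$ require different elements, so $|T|\ge2^{m/20-2}$.

A point outside the Dirichlet domain violates one of its facet inequalities $\langle x,r\rangle\ge\langle t\cdot x,r\rangle$. So the elements $t$ defining facets supply an improving move at every non-optimal point, and the same count applies to them. This proves (1).

### C.3 Hardness

Alon et al. (1990) give a polynomial-time algorithm which finds, in any graph on $m$ vertices, either a $K_h$ minor or a balanced separator of size at most $h^{3/2}m^{1/2}$. Expanders have no balanced separator of size $o(m)$. So we can find a $K_h$ minor in $\Lambda$ with $h=\Omega(m^{1/3})$. After discarding one branch set, all its edges are usable.

Given a graph $K$ on at most $h-1$ vertices, assign a branch set to each of its vertices. Apply Lemma C.1 with the following rewards:

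- $h^2$ for $a_\ell=0$, on every usable edge;
- $h^2$ for $b_y=0$, along a spanning tree of each branch set;
- $1$ for $b_y=1$, on one connecting edge for each edge of $K$.

The large rewards can all be collected together, and each exceeds the sum of the small ones. So every optimum collects them all, which makes $a$ constant on each branch set. The remaining reward is the size of the corresponding cut of $K$. The inner product of $r$ with the projection of $x$ therefore determines the maximum cut of $K$. This proves (2). ∎

## D. Other mathematical results

### D.1 A continuous combinatorial projection

*Proof of Proposition 2.7.* On inputs with distinct entries, let $c_{ij}(x)$ be $1$ if the $i$th entry of $\pi_\uparrow(x)$ is the $j$th smallest entry of $x$, and $0$ otherwise. These bits are $G$-invariant. They are computed in polynomial time from the comparisons $x_a>x_b$, and hence by a Boolean circuit of polynomial size. Put
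$$s(x)=\min\Big(1,\ \delta^{-1}\min_{a\ne b}|x_a-x_b|\Big).$$

We simulate the circuit, representing a bit $c$ by the number $s(x)\,c$. The comparison $x_a>x_b$ is represented by $\min\big(s,\delta^{-1}\max(x_a-x_b,0)\big)$. The gates AND, OR and NOT become $\min$, $\max$ and $y\mapsto s-y$.

Compute the sorted entries $x_{(1)}\le\dots\le x_{(n)}$ with a sorting network. In coordinate $i$, output
$$\max_j\ \min\big(s\,c_{ij},\ x_{(j)}\big).$$
All these operations are ReLU computations.

If $x$ has a tie, then $s=0$ and every simulated bit is $0$. So the output is invariant on all of $\mathbb R^n$. If $x\in[0,1]^n$ has gaps at least $\delta$, then $s=1$ and the output is $\pi_\uparrow(x)$. ∎

### D.2 Sums of products

*Proof of Proposition 4.1.* The function $f=\beta-\beta\circ z$ is nonzero and $G$-invariant. Since $z_vz\in G$, it changes sign under every $z_v$.

Let $U$ be the complex span of the functions $x_S\mapsto f(x_S,y)$, as $y$ varies. Then $0<\dim U\le2N$. Invariance of $f$ shows that $U$ is a representation of $G$, and $Z_0$ acts on it by $\lambda_S$. Applying Lemma A.1 to any irreducible summand gives $2N\ge2^{|\partial S|/6}$. ∎
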